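\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}
\def\RR{\mathbb{R}}
\def\T{{\rm T}}
\def\F{{\cal F}^o}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Optimal Centering Parameters and Step Sizes Solve Every Linear Program in ${\cal O}(n)$ Interior-Point Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual Newton iteration for linear programming has two free parameters, the centering parameter and the step size. We ask how fast the iteration is when they are selected optimally for the whole run. We prove that, for every linear program with $n$ variables and every initial point on the central path, some selection reaches an exact optimal solution in fewer than $6n$ iterations. The centering parameters lie in $(0,1)$, and all iterates before the last lie in an arbitrarily narrow neighborhood of the central path. From any other point of such a neighborhood, ${\cal O}(n^4)+\log_2\log_2(1/\epsilon)$ iterations reduce the duality gap by a factor $\epsilon$. Neither bound depends on the data. Long steps are essential: if the step sizes are at most $2$, every selection that keeps the iterates in the neighborhood needs exponentially many iterations in the worst case. A matching lower bound shows that the worst-case complexity of the best selection from a central point is $\Theta(\min\{n,\sqrt n\log(1/\epsilon)\})$. The new upper bounds are existence results. We do not give an efficient way to compute the parameters.
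\end{abstract}

\section{Introduction}

An iteration of the standard primal-dual interior-point method is determined by a centering parameter $\sigma$ and a step size $\alpha$. The short-step, long-step, and Mizuno--Todd--Ye algorithms differ only in the rule that selects these two numbers \cite{wright97}. Yang \cite{yang13} proposed to replace such rules by optimization. His algorithm, which is related to the largest-step method \cite{gonzaga97}, selects $(\sigma,\alpha)\in[0,1]^2$ to minimize the next duality gap under a proximity constraint. He showed that it needs at most ${\cal O}(\sqrt n\log(1/\epsilon))$ iterations and left open whether optimal selection gives more. This raises a basic question. How many iterations are needed when the whole sequence of parameters is the best possible?

The known results suggest that the answer cannot be a polynomial in $n$ alone. The bounds of Vavasis and Ye \cite{vy96}, who use a different direction, and of Monteiro and Tsuchiya \cite{mt05}, who use the Newton direction, involve a condition number of the constraint matrix. Allamigeon, Benchimol, Gaubert, and Joswig \cite{abgj18} constructed problems on which every polygonal curve that follows the wide neighborhood of the central path has exponentially many segments. This was extended to all self-concordant barriers \cite{agv22} and to Markov decision processes \cite{kv26}. The method of \cite{adlnv} matches the least number of segments up to a polynomial factor, so its data-independent bound is exponential as well.

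At moderate accuracy, the published lower bounds also restrict the trajectory. Todd and Ye \cite{ty96} proved that order $n^{1/3}$ iterations may be needed to reduce the gap by a constant factor inside a wide neighborhood. Deza, Nematollahi, and Terlaky \cite{dnt08} constructed central paths with $\Omega(\sqrt{n/\log^3n})$ sharp turns. Mut and Terlaky \cite{mt14} obtained any exponent below $1/2$ for a predictor-corrector algorithm.

In this paper, we show that the best selection needs fewer than $6n$ iterations to go from a central point to an exact optimal solution, whatever the data are. The direction is the usual Newton direction, the centering parameters are in $(0,1)$, and the iterates stay in the usual narrow neighborhood. The only convention that we drop is $\alpha\le1$. To our knowledge, no polynomial data-independent bound was known for this iteration, even as an existence statement. We also give a bound for non-central initial points, and we prove a matching lower bound for central initial points that assumes no neighborhood. It follows that the selection of \cite{yang13} is worst-case optimal up to a constant factor when $\log(1/\epsilon)\le\sqrt n$, and that it can be exponentially slower than the best selection at higher accuracy.

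Our main theorem is a diameter bound, in the spirit of the Hirsch problem and of Natura's bound on the circuit diameter \cite{natura26}. The parameters depend on the optimal solution, so the theorem does not give a strongly polynomial algorithm. Its closest classical analogue concerns gradient descent on a strictly convex quadratic, which terminates in $n$ steps if the step sizes are the reciprocals of the eigenvalues; see \cite{young53,ap25} for the benefit of long steps in gradient methods. Our iteration is nonlinear, and we treat it as a control system. The use of Lie brackets to enlarge a reachable set one dimension at a time comes from control theory \cite{krener74,js90,as93}, as does the use of odd symmetry for local controllability \cite{brunovsky76}. We combine these ideas with the Borsuk--Ulam theorem and a dimension count to reach a prescribed point in a linear number of steps.

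Section 2 fixes the problem and the notation. Section 3 proves finite termination. Section 4 treats initial points off the central path. Section 5 presents the problems that give the lower bounds. Section 6 concludes.

\section{Problem Descriptions}

We consider the primal and dual linear programs
\begin{equation}
\min\{c^\T x: Ax=b,\ x\ge0\},\qquad \max\{b^\T y: A^\T y+s=c,\ s\ge0\},
\label{LP}
\end{equation}
with $A\in\RR^{m\times n}$. We write $e$ for the vector of ones, $x\circ s$ for the componentwise product, and $\|\cdot\|$ for the Euclidean norm.

\medskip\noindent{\bf Assumptions:}
\begin{itemize}
\item[1.] $A$ has full row rank.
\item[2.] There is a strictly feasible pair, that is, a feasible pair with $(x,s)>0$.
\end{itemize}
By Assumption 1, $s$ determines $y$, so we write a pair as $z=(x,s)$. Its duality gap is $\mu=x^\T s/n$. By Assumption 2, for each $\tau>0$ there is a unique feasible pair with $x\circ s=\tau e$. These pairs form the central path, a smooth curve that converges to a strictly complementary optimal solution $z^*$ as $\tau\to0$ \cite{wright97,rtv97}. For $\theta\in(0,1)$, the narrow neighborhood of the path is
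\[
\F(\theta)=\{z \mbox{ strictly feasible}:\ \|x\circ s-\mu e\|\le\theta\mu\}.
\]
The Newton iteration is
\begin{equation}
(x^{k+1},s^{k+1})=(x^k,s^k)-\alpha_k(\dot x,\dot s),
\label{update}
\end{equation}
where
\begin{equation}
A\dot x=0,\qquad A^\T\dot y+\dot s=0,\qquad s^k\circ\dot x+x^k\circ\dot s=x^k\circ s^k-\sigma_k\mu_ke.
\label{newton}
\end{equation}
A {\em run} of length $T$ is a sequence $z^0,\dots,z^T$ generated by (\ref{update}) with $\sigma_k\in[0,1]$ and $\alpha_k\ge0$, in which $z^0,\dots,z^{T-1}$ are strictly feasible and $z^T$ is feasible. The run {\em stays in} a neighborhood if every iterate with a positive duality gap belongs to that neighborhood. We want the shortest run with $\mu_T\le\epsilon\mu_0$.

It is convenient to normalize the problem. Divide $x$ and $s$ componentwise by their values at the central point with gap $\mu_0$. This scaling commutes with (\ref{update}), preserves $\F(\theta)$, and divides all gaps by $\mu_0$. We may therefore assume that $\mu_0=1$ and that $(e,e)$ is feasible. Let $P$ be the orthogonal projector onto the null space of $A$, and let $\bar P=I-P$. The solutions of the equality constraints in (\ref{LP}) are then
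\[
x=e+P\rho,\qquad s=e+\bar P\rho,\qquad \rho\in\RR^n.
\]
We identify $z$ with $\rho$. Define the symmetric bilinear map
\[
Q(\rho,w)=\tfrac12(P\rho\circ\bar Pw+Pw\circ\bar P\rho),\qquad Q(\rho)=Q(\rho,\rho).
\]
All values of $Q$ are orthogonal to $e$. Hence
\begin{equation}
v(\rho):=x\circ s=e+\rho+Q(\rho),\qquad \mu(\rho)=1+e^\T\rho/n.
\label{vmu}
\end{equation}
We call $u(\rho)=v(\rho)-\mu(\rho)e$ the {\em centering error}. The derivative of $v$ is
\begin{equation}
J(\rho)w=s\circ Pw+x\circ\bar Pw=w+2Q(\rho,w).
\label{J}
\end{equation}
It is nonsingular when $(x,s)>0$. Indeed, $J(\rho)w=0$ gives $0=(Pw)^\T\bar Pw=-\sum_is_i(Pw)_i^2/x_i$, so $Pw=0$ and then $\bar Pw=0$.

\section{Finite Termination of the Newton Iteration}

In this section the initial point is central, so $\rho^0=0$. The plan is to store the displacement to the target, on a very small scale, in the centering error. One long step then converts the stored vector into an actual move. We begin with the effect of a single iteration.

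\begin{lemma}\label{step}
Let $\rho$ be strictly feasible and let $h=\alpha(1-\sigma)\mu$. The next iterate satisfies
\begin{subequations}\label{dyn}
\begin{align}
\rho^+&=\rho-J(\rho)^{-1}(\alpha u+he),\label{dynrho}\\
\mu^+&=\mu-h,\label{dynmu}\\
u^+&=(1-\alpha)u+Q\big(J(\rho)^{-1}(\alpha u+he)\big).\label{dynu}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Since $\alpha(v-\sigma\mu e)=\alpha u+he$, (\ref{dynrho}) restates (\ref{update}) and (\ref{newton}). Since $v$ is quadratic, $v^+=v-(\alpha u+he)+Q(\rho^+-\rho)$. The components along $e$ and orthogonal to $e$ give the other two relations.
\end{proof}

Let $W$ be the smallest linear subspace of $\RR^n$ that contains $e$ and satisfies $Q(W)\subseteq W$. By polarization, $Q(\rho,w)\in W$ for all $\rho,w\in W$. Put
\[
U=\{w\in W: e^\T w=0\},\qquad d=\dim U\le n-1.
\]

\begin{lemma}\label{invariant}
The subspace $W$ contains every iterate of every run from $\rho^0=0$. It also contains the central path and its limit $z^*$.
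\end{lemma}
\begin{proof}
Let $\rho\in W$ be strictly feasible. By (\ref{J}), $J(\rho)$ maps $W$ injectively into $W$, so $J(\rho)^{-1}W=W$. Since $u(\rho)\in W$, (\ref{dynrho}) gives $\rho^+\in W$. The central path solves $d\rho/d\tau=J(\rho)^{-1}e$ with $\rho(1)=0$. This smooth vector field is tangent to $W$ at the strictly feasible points of $W$. By uniqueness of solutions, the path lies in $W$, and so does its limit.
\end{proof}

We will show that every feasible point of $W$ with a smaller gap can be reached quickly. We first study a model of (\ref{dynu}) on the space $U$. For $w\in U$ and $\beta,t\in\RR$, let
\[
\Gamma(w,\beta,t)=w+tQ(w+\beta e)\in U.
\]
For $p=(\beta_1,t_1,\dots,\beta_K,t_K)\in\RR^{2K}$, define the polynomial maps
\begin{equation}
E_0(p)=0,\qquad E_k(p)=\Gamma(E_{k-1}(p),\beta_k,t_k),\quad k=1,\dots,K.
\label{model}
\end{equation}
Induction on $k$ shows that, for every $\lambda\ne0$,
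\begin{equation}
E_k(\lambda\beta_1,t_1/\lambda,\dots,\lambda\beta_K,t_K/\lambda)=\lambda E_k(p).
\label{scale}
\end{equation}
The case $\lambda=-1$ says that $E_k$ is odd. The next lemma says that a step with free parameters gains a dimension.

\begin{lemma}\label{rank}
Let $X\subseteq U$ be a smooth submanifold with $\dim X<d$, and let $O$ be a nonempty open subset of $X\times\RR^2$. Then the restriction of $\Gamma$ to $O$ has rank greater than $\dim X$ at some point.
\end{lemma}
\begin{proof}
Suppose not. After shrinking $X$ and $O$, we may assume $O=X\times B$ with $B$ open. For fixed $w\in X$, the minors of order $\dim X+1$ of the derivative are polynomials in $(\beta,t)$. They vanish on $B$, hence on $\RR^2$. At $t=0$, the range of the derivative contains the tangent space $T_wX$ and the vector
\[
Q(w+\beta e)=Q(w)+2\beta Q(w,e)+\beta^2Q(e).
\]
This vector therefore lies in $T_wX$ for every $\beta$. So the vector fields $f_0(w)=Q(e)$, $f_1(w)=Q(w,e)$, and $f_2(w)=Q(w)$ are tangent to $X$.

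Let $C=\bigcap_{w\in X}T_wX$, a subspace of $U$ that contains $Q(e)$. Regard $a\in C$ as a constant vector field. Lie brackets of fields tangent to $X$ are tangent to $X$, and the brackets
\[
[a,f_1]=Q(a,e),\qquad [a,[a,f_2]]=2Q(a)
\]
are constant. Hence they belong to $C$, and $Q(a+\beta e)\in C$ for all $a\in C$ and $\beta\in\RR$. Thus $\RR e+C$ contains $e$ and is closed under $Q$. The minimality of $W$ gives $C=U$, which contradicts $\dim X<d$.
\end{proof}

Lemma \ref{rank} implies that the model reaches some open set. To reach a prescribed point, we look for a return to the origin at which $E_K$ has full rank. We use the following standard facts about semialgebraic sets \cite{bcr98,vdd98}.
\begin{itemize}
\item[(S1)] A semialgebraic subset of $\RR^N$ is a finite union of cylindrical cells. In a cell, each coordinate is {\em free} or {\em dependent}: once the earlier coordinates of a point of the cell are fixed, it ranges over an open interval or takes a single value, respectively. The dimension of the cell is the number of free coordinates.
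\item[(S2)] If all fibers of a semialgebraic surjection $Y\to X$ have dimension at least $j$, then $\dim Y\ge\dim X+j$. If all have dimension at most $j$, then $\dim Y\le\dim X+j$.
\item[(S3)] A semialgebraic set is a finite union of smooth semialgebraic manifolds, called strata. A semialgebraic subset of full dimension in such a manifold has nonempty interior in it. The dimension of the image of the set under a polynomial map is the largest rank that the map attains on the strata.
\end{itemize}

The next lemma is a form of the Bourgin--Yang theorem. We include the short proof.

\begin{lemma}\label{BU}
Let $d\ge1$, $K=2d+1$, and $r_0>0$. Then the set $Z=\{p: 0<\|p\|\le r_0,\ E_K(p)=0\}$ has dimension at least $2K-d$.
\end{lemma}
\begin{proof}
Put $N=2K$, $\nu=N-d-1$, and $Z_r=\{p\in Z:\|p\|=r\}$. Suppose that $\dim Z_r<\nu$ for some $r\in(0,r_0]$. By (S2), the set of pairs $(p,\Lambda)\in Z_r\times\RR^{\nu\times N}$ with $\Lambda p=0$ has dimension less than $\nu+\nu(N-1)=\nu N$. Hence the null space of some $\Lambda$ misses $Z_r$. This null space has dimension at least $d+1$, so it contains a $d$-dimensional sphere of radius $r$ centered at the origin. By the Borsuk--Ulam theorem, the odd map $E_K$ from this sphere to $U\cong\RR^d$ has a zero, a contradiction. Therefore $\dim Z_r\ge\nu$ for all $r\in(0,r_0]$. Now apply (S2) to $p\mapsto\|p\|$.
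\end{proof}

We call $p$ {\em regular} if the vectors $\partial E_K(p)/\partial p_j$, taken over the indices $j$ with $p_j\ne0$, span $U$. Using only the nonzero coordinates will let us keep all signs fixed when we perturb $p$.

\begin{lemma}\label{loop}
Let $d\ge1$ and $K=2d+1$. Then $E_K$ has a regular zero.
\end{lemma}
\begin{proof}
Choose $r_0$ so small that, for $\|p\|\le r_0$, every $E_k(p)$ lies in the unit ball of $U$ and the derivative of $w\mapsto t_kQ(w+\beta_ke)$ has norm at most $1/2$ on that ball. Each map $\Gamma(\cdot,\beta_k,t_k)$ is then injective on the ball and has a nonsingular derivative there.

Split the set $Z$ of Lemma \ref{BU} according to the signs ($+$, $0$, or $-$) of the coordinates, and apply (S1). We obtain a cell $S\subseteq Z$ with at most $d$ dependent coordinates, on which every coordinate has constant sign. Let $c_k\in\{0,1,2\}$ be the number of dependent coordinates among $\beta_k,t_k$, so that $\sum_kc_k\le d$. Define
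\[
X_k=E_k(S),\qquad d_k=\dim X_k,\qquad Y_k=\{(E_{k-1}(p),\beta_k,t_k):p\in S\}.
\]
Since $X_0=X_K=\{0\}$, we have $d_0=d_K=0$.

\medskip\noindent{\em Claim 1: $d_k\ge d_{k-1}-c_k$.} The map $E_{k-1}$ depends only on the first $2k-2$ coordinates. So every fiber of the projection $Y_k\to X_{k-1}$ has dimension at least $2-c_k$, and (S2) gives
\begin{equation}
\dim Y_k\ge d_{k-1}+2-c_k.
\label{dimY}
\end{equation}
Also, $\Gamma$ maps $Y_k$ onto $X_k$. By injectivity, a point in a fiber of this map is determined by $(\beta_k,t_k)$. Hence $\dim Y_k\le d_k+2$, and the claim follows.

\medskip\noindent{\em Claim 2: if $c_k=0$ and $d_{k-1}<d$, then $d_k\ge d_{k-1}+1$.} By (\ref{dimY}), $Y_k$ has full dimension in $X_{k-1}\times\RR^2$. By (S3), it contains a nonempty open subset of $X\times\RR^2$ for some stratum $X$ of $X_{k-1}$ of dimension $d_{k-1}$. Lemma \ref{rank} gives the claim.

\medskip
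At least $K-d$ indices have $c_k=0$. If $d_k<d$ held for all $k$, the two claims would give
\[
0=d_K-d_0\ge(K-d)-\sum_kc_k\ge K-2d=1.
\]
Hence $d_k=d$ for some $k$. By (S3), the restriction of $E_k$ to some stratum of $S$ has rank $d$ at some point $p$. The coordinates that vanish at $p$ vanish on all of $S$. Therefore the vectors $\partial E_k(p)/\partial p_j$ with $j\le2k$ and $p_j\ne0$ span $U$. By the chain rule, the corresponding derivatives of $E_K$ are their images under the product of the nonsingular derivatives of the maps $\Gamma(\cdot,\beta_i,t_i)$, $i>k$. So $p$ is regular.
\end{proof}

\begin{lemma}\label{control}
For every $g\in U$ there are $K\le2d+1$ and a regular $\bar p\in\RR^{2K}$ such that $E_K(\bar p)=g$ and $\bar t_k\ne0$ for all $k$.
\end{lemma}
\begin{proof}
If $d=0$, take $K=0$. Otherwise, perturb the nonzero coordinates of the zero given by Lemma \ref{loop}. By the submersion theorem, every point of $U$ near the origin is the image of a regular point. This applies to $g/\lambda$ for large $\lambda$. The substitution (\ref{scale}) preserves regularity and gives a preimage of $g$. Finally, delete the pairs with $t_k=0$. Such a pair acts as the identity and has $\partial E_K/\partial\beta_k=0$, so both the value and the regularity are preserved.
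\end{proof}

We now carry out each step of the model with at most three Newton iterations. Let $\bar\rho\in W$ be a feasible target with gap $\bar\mu<1$. By (\ref{vmu}), $g=\bar\rho+(1-\bar\mu)e$ belongs to $U$. Take $K$ and $\bar p$ from Lemma \ref{control}, and let $\Pi$ be the set of all $p$ whose coordinates have the same signs as those of $\bar p$. It is an open subset of a coordinate subspace. Put $\kappa_k=1$ if $\bar\beta_k\ge0$ and $\kappa_k=-1$ otherwise, and put $\kappa_{K+1}=-1$. We specify an iteration by $(\alpha,h)$; its centering parameter is $\sigma=1-h/(\alpha\mu)$.

\begin{algorithm}\label{algo}{\ }\\
Data: $\bar\mu$ and $\kappa_1,\dots,\kappa_{K+1}$. Parameters: $p\in\Pi$ and $\eta>0$. Initial point: $\rho^0=0$.\\
{\bf for} $k=1,\dots,K$
\begin{itemize}
\setlength{\itemindent}{2.8em}
\item[Step 1:] Iterate with $\alpha=1-\eta\kappa_k/t_k$ and $h=\eta\kappa_k\beta_k+\eta^2$.
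\item[Step 2:] Iterate with $\alpha=|t_k|/\eta$ and $h=\eta^2$.
\item[Step 3:] If $-{\rm sign}(t_k)\ne\kappa_{k+1}$, iterate with $\alpha=2$ and $h=\eta^2$.
\end{itemize}
{\bf end (for)}
\begin{itemize}
\setlength{\itemindent}{2.8em}
\item[Step 4:] Iterate with $\alpha=1/\eta$ and $h=\mu-\bar\mu$, where $\mu$ is the current gap.
\end{itemize}
\end{algorithm}

\begin{lemma}\label{realize}
Let $\theta\in(0,1)$. For every sufficiently small $\eta>0$, there is $p\in\Pi$ for which Algorithm \ref{algo} ends exactly at $\bar\rho$, all earlier iterates lie in $\F(\theta)$, and all parameters satisfy $\alpha>0$ and $0<\sigma<1$.
\end{lemma}
\begin{proof}
Call a function of $(\eta,p)$ {\em smooth} if it extends smoothly to a neighborhood of $(0,\bar p)$ in $\RR\times\Pi$. We prove by induction that, after $k-1$ passes through the loop, the iterate $\rho$ is smooth and
\begin{equation}
\rho(0,p)=0,\qquad u=\eta\tilde u,\qquad \tilde u \mbox{ is smooth},\qquad \tilde u(0,p)=\kappa_kE_{k-1}(p).
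\label{induct}
\end{equation}
This is clear for $k=1$. Whenever $\rho$ is smooth and vanishes at $\eta=0$, the matrix $J^{-1}=J(\rho)^{-1}$ is smooth and equals $I$ at $\eta=0$. In each of Steps 1--3 we will have $\alpha u+he=\eta r$ with $r$ smooth. By (\ref{dynrho}), the next iterate is then again smooth and vanishes at $\eta=0$. It remains to follow $u$ by means of (\ref{dynu}).

In Step 1, $r=\alpha\tilde u+(\kappa_k\beta_k+\eta)e$, so $r(0,p)=\kappa_k(E_{k-1}+\beta_ke)$. The new centering error is $\eta^2\hat u$, where $\hat u=(\kappa_k/t_k)\tilde u+Q(J^{-1}r)$ is smooth and
\[
\hat u(0,p)=E_{k-1}/t_k+Q(E_{k-1}+\beta_ke)=E_k/t_k.
\]
In Step 2, $r=|t_k|\hat u+\eta e$. The new centering error is
\[
\eta\big(-|t_k|\hat u+\eta\hat u+\eta Q(J^{-1}r)\big)=:\eta\check u,\qquad \check u(0,p)=-{\rm sign}(t_k)E_k.
\]
In Step 3, if it is taken, $r=2\check u+\eta e$. The new centering error is $\eta(-\check u+\eta Q(J^{-1}r))$, so the sign of the leading term is reversed. This proves (\ref{induct}) for $k+1$.

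In Step 4, $\alpha u+he=\tilde u+(\mu-\bar\mu)e$ with $\tilde u(0,p)=-E_K(p)$. The final iterate $\rho^T$ is therefore smooth. It lies in $W$, and its gap is exactly $\bar\mu$ by (\ref{dynmu}). Thus $\Phi(\eta,p)=\rho^T+(1-\bar\mu)e$ is a smooth map into $U$, and (\ref{dynrho}) gives
\[
\Phi(0,p)=E_K(p).
\]
Since $\bar p$ is regular, the derivative of $\Phi$ with respect to $p\in\Pi$ is onto $U$ at $(0,\bar p)$. The implicit function theorem yields $p(\eta)\to\bar p$ with $\Phi(\eta,p(\eta))=g$, that is, $\rho^T=\bar\rho$.

As $\eta\to0$, all earlier iterates tend to $\rho^0=0$, so they lie in $\F(\theta)$ for small $\eta$. Because $\kappa_k\beta_k\ge0$ and $\mu\to1>\bar\mu$, every iteration has $\alpha>0$, $h>0$, and $h/(\alpha\mu)={\cal O}(\eta)$. Hence $0<\sigma<1$.
\end{proof}

Algorithm \ref{algo} takes at most $3K+1\le6d+4\le6n-2$ iterations. Lemmas \ref{invariant} and \ref{realize} therefore prove our main result.

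\begin{theorem}\label{main}
Let $z^0$ be on the central path and let $\theta\in(0,1)$. There is a run from $z^0$ of length at most $6n-2$, with $0<\sigma_k<1$ and $\alpha_k>0$, that stays in $\F(\theta)$ and ends exactly at the optimal solution $z^*$.

More generally, a feasible point with gap less than $\mu_0$ is the end of some run from $z^0$ if and only if it belongs to $W$. In that case it is the end of a run of length at most $6n-2$ whose earlier iterates lie in $\F(\theta)$. This applies to every central point with gap less than $\mu_0$.
\end{theorem}

\begin{remark}
A central initial point is always available. Any linear program, feasible or not, can be embedded in a self-dual linear program with ${\cal O}(m+n)$ variables for which $x=s=e$ is feasible. A strictly complementary solution of the embedding gives an optimal solution of the original problem or a certificate of primal or dual infeasibility \cite{ytm94,rtv97}. By Theorem \ref{main}, some run of length ${\cal O}(m+n)$ from $x=s=e$ ends at such a solution.
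\end{remark}

\begin{remark}
The vector $\bar p$ depends on the target, and the admissible values of $\eta$ depend on the data. Theorem \ref{main} bounds the number of iterations. It does not bound the step sizes or the cost of finding them.
\end{remark}

\section{Initial Points off the Central Path}

From a point of $\F(\theta)$, we first take centering steps and then use Theorem \ref{main}. The difficulty is that the run of Section 3 is very sensitive to its initial point. We must show that the required centering accuracy does not depend on the data. We start with standard estimates (compare \cite[Chapter 5]{wright97}).

\begin{lemma}\label{standard}
Fix $\theta\in(0,1)$.
\begin{itemize}
\item[(a)] There is $k_\theta$ such that, from any point of $\F(\theta)$ and for any $k\ge0$, some run of length $k_\theta+k$ stays in $\F(\theta)$, keeps $\mu$ fixed, and ends with $\|u\|\le2^{-2^k}\mu$.
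\item[(b)] Let $\delta=\min\{\theta,1/4\}$. From a central point, the choice $\alpha_k=1$, $\sigma_k=1-\delta/\sqrt n$ gives a run that stays in $\F(\theta)$ and has $\mu_k=(1-\delta/\sqrt n)^k\mu_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $\|u\|\le\delta\mu$ with $\delta<1$, and let $w=J^{-1}(\alpha u+he)$. With componentwise operations, $\sqrt{s/x}\circ Pw$ and $\sqrt{x/s}\circ\bar Pw$ are orthogonal, their sum is $(\alpha u+he)/\sqrt v$, and their product is $Q(w)$. So $\|Q(w)\|\le\frac12\|(\alpha u+he)/\sqrt v\|^2$. For $0\le\alpha\le1$, (\ref{dynu}) gives
\[
\|u^+\|\le(1-\alpha)\delta\mu+\frac{\alpha^2\delta^2\mu^2+nh^2}{2(1-\delta)\mu}.
\]
For (a), take $\sigma=1$, so that $h=0$. If $\delta\le\theta$ and $\alpha\le1-\theta$, the bound is at most $(1-\alpha/2)\delta\mu$. A number of steps depending only on $\theta$ thus gives $\delta\le1/2$. From then on the bound is at most $\delta\mu$ for $\alpha\le1$, and at most $\delta^2\mu$ for $\alpha=1$. For (b), the bound is at most $(1-\alpha+\alpha/3)\delta\mu\le\delta\mu^+$ for all $\alpha\le1$. In each case no product $x_is_i$ vanishes along the step, so the iterates remain positive.
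\end{proof}

We also need quantifier elimination with bounds \cite[Theorem 14.16]{bpr06}. Consider a formula over the reals with two free variables and two blocks of quantifiers, of sizes $k_1$ and $k_2$. Suppose that its polynomials have degree at most $D\ge2$ and integer coefficients of at most $L$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have degree at most $D^{{\cal O}(k_1k_2)}$ and integer coefficients of at most $LD^{{\cal O}(k_1k_2)}$ bits.

\begin{lemma}\label{uniform}
There is an integer $M=2^{{\cal O}(n^4)}$, depending only on $n$, with the following property. Let $j\ge1$ be an integer, let $\epsilon=2^{-j}$, and let $z^0$ be a strictly feasible point of any problem (\ref{LP}) with $\|u\|<2^{-4jM}\mu_0$. Then some run of length $6n$ from $z^0$ stays in $\F(\epsilon)$ and has $\mu_{6n}<\epsilon\mu_0$.
\end{lemma}
\begin{proof}
After normalization, the problem is described by $P$, and $e^\T\rho^0=0$. Conversely, every orthogonal projector $P$ describes a normalized problem. Call a strictly feasible $\rho^0$ {\em good} for $P$ if there are $\rho^1,\dots,\rho^{6n}$, $\sigma_k\in[0,1]$, and $\alpha_k\ge0$ such that $\mu(\rho^{6n})<\epsilon$ and, for $0\le k<6n$,
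\begin{gather*}
J(\rho^k)(\rho^k-\rho^{k+1})=\alpha_k\big(v(\rho^k)-\sigma_k\mu(\rho^k)e\big),\\
(x^{k+1},s^{k+1})>0,\qquad \|u(\rho^{k+1})\|^2<\epsilon^2\mu(\rho^{k+1})^2.
\end{gather*}
Let $\Psi(\epsilon,\delta)$ be the following statement: for every $P=P^\T=P^2$, every strictly feasible $\rho^0$ with $e^\T\rho^0=0$ and $\|u(\rho^0)\|^2\le\delta^2$ is good.

We first show that $\Psi(\epsilon,\delta)$ holds for some $\delta>0$. Apply Theorem \ref{main} with $\theta=\epsilon/2$ and with the central point of gap $\epsilon/2$ as the target, and pad the run with steps $\alpha=0$. This shows that $0$ is good for every $P$. With the parameters held fixed, the iterates depend continuously on $(P,\rho^0)$, and the strict inequalities persist. So the good pairs contain a neighborhood of the set of all pairs $(P,0)$. The sets
\[
H_\delta=\{(P,\rho): P=P^\T=P^2,\ (x,s)\ge0,\ e^\T\rho=0,\ \|v(\rho)-e\|\le\delta\}
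\]
are compact, because $e^\T x+e^\T s=2n$ on them. They are nested, and by uniqueness of the central point their intersection is the set of pairs $(P,0)$. Hence all pairs in $H_\delta$ are good for some $\delta>0$.

The formula $\Psi$ has two blocks of ${\cal O}(n^2)$ quantified variables. Its polynomials have degree at most $8$ and, after clearing denominators, coefficients of ${\cal O}(\log(n+1))$ bits. It is therefore equivalent to a quantifier-free formula in polynomials $R(\epsilon,\delta)$ whose degrees and coefficient bit sizes are at most some $M=2^{{\cal O}(n^4)}$.

Let $\delta^*>0$ be the supremum of the $\delta\le1/2$ for which $\Psi(2^{-j},\delta)$ holds. The statement holds for all $\delta\in(0,\delta^*)$. If $\delta^*<1/2$, its truth value changes at $\delta^*$. So $\delta^*$ is a root of a nonzero polynomial $2^{jM}R(2^{-j},\cdot)$, whose coefficients are integers of absolute value at most $(M+1)2^{M+jM}\le2^{(j+2)M}$. Cauchy's bound on nonzero roots gives $\delta^*\ge(1+2^{(j+2)M})^{-1}\ge2^{-4jM}$. The last bound also holds if $\delta^*=1/2$.
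\end{proof}

Given $\epsilon$ and $\theta$, put $j=\lceil\log_2(1/\min\{\epsilon,\theta\})\rceil$. Apply Lemma \ref{standard}(a) with the least $k$ such that $2^k>4jM$, and continue with the run of Lemma \ref{uniform}. Since $k\le\log_2j+{\cal O}(n^4)$, we obtain the following theorem.

\begin{theorem}\label{offpath}
There are an absolute constant $C$ and constants $C_\theta$ with the following property. For every problem (\ref{LP}), every $z^0\in\F(\theta)$, and every $\epsilon\in(0,1/4]$, some run from $z^0$ stays in $\F(\theta)$ and reaches $\mu_T\le\epsilon\mu_0$ with
\[
T\le Cn^4+\log_2\log_2(1/\epsilon)+C_\theta.
\]
\end{theorem}

\section{Worst-case test problems}

This section shows that the long steps in Theorem \ref{main} cannot be avoided and that its iteration count has the right order.

\subsection{Step sizes at most two}

The wide neighborhood ${\cal N}(\theta)$ consists of the strictly feasible pairs with $x\circ s\ge(1-\theta)\mu e$. It contains $\F(\theta)$. We use the lower bound of \cite{abgj18} in the form given by Kaul and V\'egh \cite[Proposition 1 and Theorem 1]{kv26}. For each $r\ge2$ and $\theta\in(0,1)$, there are a problem with $n=3r+1$ and numbers $0<\gamma_1<\gamma_0$ such that every polygonal curve in ${\cal N}(\theta)$ from a point with $\mu\ge\gamma_0$ to a point with $\mu\le\gamma_1$ has at least
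\begin{equation}
\frac{2^{r-4}}{r+\log_2\big(2n/(1-\theta)\big)}
\label{exp}
\end{equation}
segments. This result requires whole segments to lie in the neighborhood. For $\alpha\le2$, that requirement is automatic.

\begin{lemma}\label{segment}
Let $z^+$ be obtained from $z\in{\cal N}(\theta)$ by (\ref{update}) with $\sigma\ge0$ and $0\le\alpha\le2$. If $z^+$ is optimal or lies in ${\cal N}(\theta)$, then $(1-\lambda)z+\lambda z^+\in{\cal N}(\theta)$ for $0\le\lambda<1$.
\end{lemma}
\begin{proof}
By (\ref{newton}), $x\circ s^++x^+\circ s=(2-\alpha)v+\alpha\sigma\mu e$. The vector of products at the intermediate point is therefore
\[
(1-\lambda)^2v+\lambda^2v^++\lambda(1-\lambda)\big((2-\alpha)v+\alpha\sigma\mu e\big).
\]
This is a nonnegative combination of $v$, $v^+$, and $e$. All three lie in the convex cone $\{w: w\ge(1-\theta)(e^\T w/n)e\}$.
\end{proof}

Start at the central point with gap $\gamma_0$ and take $\epsilon=\gamma_1/\gamma_0$. If a run ends at an optimal solution, shorten its last segment slightly. Lemma \ref{segment} then gives the following result.

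\begin{theorem}\label{capped}
For each $r\ge2$ and $\theta\in(0,1)$, there are a problem with $n=3r+1$, a central initial point, and $\epsilon>0$ with the following property. Every run that stays in ${\cal N}(\theta)$, has all $\alpha_k\le2$, and reaches $\mu_T\le\epsilon\mu_0$ has length at least (\ref{exp}).
\end{theorem}

\begin{remark}
Theorem \ref{capped} applies to the algorithm of \cite{yang13}, and to every version of it that looks several iterations ahead. On the same problem, Theorem \ref{main} reaches the central point with gap $\epsilon\mu_0$ in fewer than $6n$ iterations, with every iterate in $\F(\theta)$. So the hypothesis on segments in \cite{abgj18} cannot be weakened to a hypothesis on iterates, even for the Newton direction (\ref{newton}).
\end{remark}

\subsection{Arbitrary step sizes}

We next construct a problem on which each iteration can distinguish only two more variables from the rest. The idea is modeled on the chain constructions used for first-order methods \cite[Section 2.1]{nesterov04}.

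Let $n\ge16$, $\ell=\lfloor n/4\rfloor$, and $n_j=n-2j$. Let $a_j$ be the unit vector whose first $2j$ components are zero and whose other components equal $1/\sqrt{n_j}$. With $e_i$ the $i$th coordinate vector, define $g_0=a_0$ and, for $1\le j\le\ell$,
\[
f_j^\pm=\frac{e_{2j-1}\pm e_{2j}}{\sqrt2},\qquad \phi_j=\arcsin\sqrt{2/n_{j-1}},\qquad g_j=\cos\phi_j\,f_j^+-\sin\phi_j\,a_j.
\]
Then $a_{j-1}=\sin\phi_j\,f_j^++\cos\phi_j\,a_j$, and $g_0,\dots,g_\ell,f_1^-,\dots,f_\ell^-$ are orthonormal. The test problem is
\begin{equation}
\mbox{rows of }A:\ (g_j-f_{j+1}^-)^\T,\ \ 0\le j<\ell,\qquad b=Ae,\qquad c=e,
\label{chain}
\end{equation}
with the central initial point $x^0=s^0=e$. Let $V_0=\{0\}$ and
\[
V_k={\rm span}\{g_0,\dots,g_{k-1},f_1^-,\dots,f_k^-\}.
\]

\begin{lemma}\label{flag}
For problem (\ref{chain}), every run has $\rho^k\in V_k$ for $k\le\ell$.
\end{lemma}
\begin{proof}
The space $V_k$ is spanned by the vectors $g_j-f_{j+1}^-$ and $g_j+f_{j+1}^-$ with $j<k$. They lie in the row space and the null space of $A$, respectively. Hence $V_k$ is invariant under $P$ and $\bar P$.

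Let $k<\ell$, and let $C_k$ be the space of vectors whose last $n_k$ components are equal. It has the basis $g_0,\dots,g_k,f_1^-,\dots,f_k^-$, so $V_k\subseteq C_k\subseteq V_{k+1}$. Suppose $\rho^k\in V_k$. Then $x^k$, $s^k$, and the right-hand side of (\ref{newton}) lie in $C_k$. For any $w$, each of $x^k\circ w$ and $s^k\circ w$ is a multiple of $w$ plus a vector supported on the first $2k$ components, and the latter lies in $C_k$. By (\ref{J}), $J(\rho^k)$ therefore maps $V_{k+1}$ into itself. Being nonsingular, it maps $V_{k+1}$ onto itself. Thus $\rho^{k+1}\in V_{k+1}$.
\end{proof}

\begin{lemma}\label{gap}
Let $q=(\sqrt n-2)/(\sqrt n+2)$ and $1\le k\le\ell$. Every feasible $\rho\in V_k$ has $\mu(\rho)\ge q^k$.
\end{lemma}
\begin{proof}
Let $w$ be $x$ or $s$, and put
\[
\lambda_j=g_j^\T(w-e),\qquad \omega_j=a_j^\T w\ge0,\qquad \xi_j=(f_j^+)^\T w.
\]
The vector $w-e$ is a combination of the vectors $g_j+f_{j+1}^-$, $j<k$, or of the vectors $g_j-f_{j+1}^-$, $j<k$. So $\lambda_k=0$ and $|(f_j^-)^\T w|=|\lambda_{j-1}|$ for $1\le j\le k$. Since $w\ge0$, this gives $\xi_j\ge|\lambda_{j-1}|$. For $j\ge1$ we have $\lambda_j=\xi_j\cos\phi_j-\omega_j\sin\phi_j$ and $\omega_{j-1}=\xi_j\sin\phi_j+\omega_j\cos\phi_j$. Therefore
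\begin{equation}
\omega_{j-1}\pm\xi_j=\frac{1\pm\sin\phi_j}{\cos\phi_j}\,(\omega_j\pm\lambda_j).
\label{hyp}
\end{equation}
Since $n_{j-1}\ge n/2$, we have $(1-\sin\phi_j)/(1+\sin\phi_j)\ge q$. We claim that
\[
\omega_j-|\lambda_j|\ge q^{k-j}(\omega_j+|\lambda_j|),\qquad j=k,k-1,\dots,0.
\]
This holds for $j=k$. If it holds for some $j\ge1$, then (\ref{hyp}) gives $\omega_{j-1}-\xi_j\ge q^{k-j+1}(\omega_{j-1}+\xi_j)$, and $\xi_j\ge|\lambda_{j-1}|$ gives the claim for $j-1$.

For $j=0$ we get $\omega_0+\lambda_0\ge q^k(\omega_0-\lambda_0)$, where $\lambda_0=\omega_0-\sqrt n$. Hence $e^\T w/n=\omega_0/\sqrt n\ge(1+q^k)/2$. By (\ref{vmu}), $\mu=(e^\T x+e^\T s)/n-1\ge q^k$.
\end{proof}

\begin{remark}
Lemma \ref{flag} uses no neighborhood and no restriction on the values of $\sigma_k$ and $\alpha_k$. Since $V_{k+1}$ is invariant under $P$ and $\bar P$, it also holds when $x$ and $s$ take different step sizes.
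\end{remark}

For $n\ge16$ we have $q\ge\exp(-5/\sqrt n)$. By Lemmas \ref{flag} and \ref{gap}, a run for (\ref{chain}) with $\mu_T\le\epsilon$ has either $T>n/4$ or $T\ge\frac15\sqrt n\ln(1/\epsilon)$. Together with Theorem \ref{main} and Lemma \ref{standard}(b), this determines the complexity of the best selection.

\begin{theorem}\label{tight}
Fix $\theta\in(0,1)$, and let $n\ge16$ and $0\le\epsilon\le1/2$. In the worst case over all problems with $n$ variables and all central initial points, the length of the shortest run with $\mu_T\le\epsilon\mu_0$ is
\[
\Theta\big(\min\{n,\ \sqrt n\log(1/\epsilon)\}\big),
\]
where the minimum is $n$ for $\epsilon=0$. This holds whether or not the run is required to stay in $\F(\theta)$.
\end{theorem}

\section{Conclusions}

We have determined, up to a constant factor, what the optimal selection of centering parameters and step sizes can achieve from a central point. While $\log(1/\epsilon)\le\sqrt n$, no selection improves on the classical bound in the worst case. Beyond that accuracy the number of iterations stops growing, and fewer than $6n$ Newton steps reach an exact solution of any linear program. If the iterates must stay near the central path, this is possible in general only with step sizes greater than $2$.

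Three questions remain open. We do not know whether the term $\log\log(1/\epsilon)$ in Theorem \ref{offpath} is necessary. We do not know whether a polynomial data-independent bound holds for $\alpha\le1$ when no neighborhood is imposed. Finally, we do not know how to compute good parameters without first solving the problem.

\end{document}
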